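\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Action Dependent State Communication with\\
Finitely Many Revisions of the Action Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter whose actions shape the channel states sends a message and helps
the receiver estimate those states. Choudhuri and Mitra considered actions that
never adapt to past states and actions that adapt at every symbol. We ask how
many times the action plan has to be revised, and when. For finite alphabets, we
characterize the rate--distortion tradeoff with $k$ phases ($k-1$ revisions) for
every $k$, even if the revision times depend on the states. We then find the
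distortion gap to full adaptation. At a positive rate $R$ where the fully
adaptive tradeoff is strictly convex, either no revision is needed or the gap is
$(1-R/h)^{k+o(k)}$, where $h$ is the least value of $I(A;Y)$ at an optimum. At
rate zero, if the tradeoff has curvature $\kappa>0$ and all optima have the same
$h>0$, the gap is asymptotic to $2\pi^2\kappa h^2/k^2$, and is attained by phase
lengths that follow a squared sine. Under the same conditions, equally spaced
revisions lose order $1/k$, and we obtain the exact asymptotics at rates of
order $1/k$. For the Gaussian channel we find the order of the gap at every
positive rate below capacity and its leading constant at rate zero.
\end{abstract}

\section{Introduction}

Think of a survey vehicle that reports to a distant station. It can change its
transmitted signal from one instant to the next. Changing its course is more
expensive, so it commits to a plan and revises the plan only a few times during
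a mission. Choudhuri and Mitra~\cite{CM}, motivated by such vehicles, studied
the two extreme policies: a plan that is never revised, and one that is revised
after every observation. They observed that the second can give the station a
strictly better picture of what the vehicle has seen. This paper asks how many
revisions are needed to collect that gain, and when they should be made.

The model has two encoders with a common message. The action encoder chooses
actions $A_i$, which determine the law of the states $S_i$. The channel encoder
sees the states strictly causally and chooses inputs $X_i$. The receiver decodes
the message and estimates the states from the outputs $Y_i$. We divide the
transmission into $k$ phases and require the actions of each phase to be planned
when it begins. The channel encoder is not restricted.

Action dependent states are due to Weissman~\cite{Weissman}, and the
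capacity--distortion function to Zhang, Vedantam and Mitra~\cite{ZVM}.
Choudhuri, Kim and Mitra~\cite{CKM} solved the strictly causal problem without
actions by block Markov coding. The paper~\cite{CM} treats our case $k=1$ and
states a formula for full adaptation without proof. Later work covers noncausal
states with common reconstruction~\cite{AS}, output feedback~\cite{BL}, and
multiple access~\cite{Li,LN}. The block Markov schemes in this literature let
the number of blocks grow without bound. We know of no converse for a prescribed
number of revisions greater than zero.

Related questions have been asked in other settings. A bound on the number of
plan revisions was recently studied in stochastic programming~\cite{WER}. Rate
allocation under nested causality constraints appears in~\cite{OGE}. The closest
results in spirit concern interactive computation, where the sum rate can keep
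improving with the number of messages~\cite{MI}, and the $k$-round information
complexity of AND converges at rate $\Theta(1/k^2)$~\cite{BGPW}.

Our first result is a single-letter characterization for each $k$. Its coding
scheme and auxiliary variable build on~\cite{CKM,CM}; the new element is one
constraint for each revision, which remains valid when revisions occur at
stopping times. Our main results solve this optimization asymptotically in $k$.
Under the regularity conditions of Theorems~\ref{th:pos} and~\ref{th:low}, and
unless no revision is needed at all, coming within $\e$ of the fully adaptive
distortion takes $\Theta(\log(1/\e))$ revisions at a positive rate and
$\Theta(\e^{-1/2})$ revisions at rate zero. We find the leading constant in both
cases. Equally spaced revisions, as in the usual block Markov scheme, need
$\Theta(1/\e)$.

Section~\ref{sec:main} sets up the problem and proves the characterization.
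Section~\ref{sec:number} determines the gap to full adaptation.
Section~\ref{sec:ex} gives examples, including the Gaussian channel, and
Section~\ref{sec:concl} concludes.

\section{Problem Setup and Main Result}\label{sec:main}

Logarithms are natural, and alphabets are finite except in
Section~\ref{sec:gauss}. Given everything that precedes them, $S_i$ is drawn
from $p(s|A_i)$ and $Y_i$ from $p(y|A_i,X_i,S_i)$. There is no output feedback.
The distortion measure satisfies $0\le d(s,\hat s)\le\bar d$.

A \emph{$k$-phase code} of length $n$ and rate $R_n$ has
\begin{itemize}
\item a message $M$, uniform on a set of size $e^{nR_n}$;
\item revision times $0=T_0\le T_1\le\dots\le T_k=n$, where each event
$\{T_j\le i\}$ is determined by $(M,S^i)$;
\item an action encoder $A_i=a_{j,i}(M,S^{T_{j-1}})$ for $T_{j-1}<i\le T_j$;
\item a channel encoder $X_i=x_i(M,S^{i-1})$;
\item a decoder that maps $Y^n$ to $(\hat M,\hat S^n)$.
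\end{itemize}
A pair $(R,D)$ is achievable if some sequence of codes has $\liminf R_n\ge R$,
vanishing error probability, and
$\limsup\frac1n\sum_i\E\, d(S_i,\hat S_i)\le D$. Let
$C=\max_{p(a,x)}I(A,X;Y)$. For $0\le R\le C$, let $D_k(R)$ be the least
achievable distortion. This is the capacity--distortion tradeoff with the axes
exchanged. Define $D_\infty(R)$ in the same way for fully adaptive actions
$A_i=a_i(M,S^{i-1})$.

An \emph{operating point} $P$ consists of pmfs $p(a,x)$ and $p(u|a,x,s)$ and an
estimator $\hat s(u,a,x,y)$. Its description rate, net rate, action rate and
distortion are
\[
\rho=I(U;S|A,X,Y),\qquad r=I(A,X;Y)-\rho,\qquad h=I(A;Y),\qquad
d=\E\, d(S,\hat S).
\]
The net rate may be negative. The support lemma~\cite[App.~C]{EK}, applied for
each $(a,x)$, reduces $U$ to $|\mathcal S|+1$ values without changing $r$ or $h$
and without increasing $d$. We may therefore take the set of operating points to
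be compact, with $r,h,d$ continuous on it. Put
\[
F(t)=\min\{d(P):r(P)\ge t\},\qquad -\infty<t\le C.
\]
This function is nondecreasing. It is convex because including a time-sharing
variable in $U$ averages $\rho$ and $d$, while $I(A,X;Y)$ is concave. We write
$P^\circ$ for a point with constant $U$ and $r=C$. Note that $h\le C$ at every
point.

A \emph{schedule} is a list $(\lambda_j,P_j)_{j=1}^k$ with $\lambda_j\ge0$ and
$\sum_j\lambda_j=1$. A subscript $j$ means evaluation at $P_j$. The
\emph{surplus} from phase $j$ onwards is
\[
B_j=\sum_{i\ge j}\lambda_ir_i,\qquad B_{k+1}=0.
\]

\begin{theorem}\label{th:main}
For every $k\ge1$ and $0\le R\le C$, $D_k(R)$ is the minimum of
$\sum_j\lambda_jd_j$ over the schedules that satisfy
\begin{equation}\label{eq:feas}
B_1\ge R,\qquad B_j\ge\lambda_jh_j\quad(1\le j\le k).
\end{equation}
Fixed revision times suffice. Moreover, $D_\infty(R)=F(R)$.
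\end{theorem}

The constraint for phase $j$ has a simple meaning. The information $\lambda_jh_j$
carried by its actions was chosen before the phase began. That part of the
capacity cannot be used to describe the states of this or any later phase.

\begin{remark}
We have $r=I(U,A,X;Y)-I(U,X;S|A)$ and $r-h=I(U,X;Y|A)-I(U,X;S|A)$. So $k=1$
gives \cite[Theorem~1]{CM}. The fully adaptive formula printed in
\cite[Theorem~2]{CM} subtracts $I(U,X,A;S)$, which should be $I(U,X;S|A)$. For
the binary channel $Y=S=A$ the printed expression is zero, although rate $\ln2$
is achievable without distortion. The Gaussian formula in~\cite{CM} agrees with
the corrected expression.
\end{remark}

We use two standard coding theorems, for any fixed operating point.
\begin{itemize}
\item \emph{Superposition coding}~\cite{SW,EK}. Draw codewords $a^\ell(m_0)$
from $p(a)$ and $x^\ell(m_0,m_1)$ from $p(x|a)$, at rates $(1-\e)I(A;Y)$ and
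$(1-\e)I(X;Y|A)$. Every pair $(m_0,m_1)$ is decoded with an error probability
that vanishes on average over the codebook.
\item \emph{Wyner--Ziv coding}~\cite{WZ}. If the tuples $(A,X,S,Y)$ are i.i.d.,
the encoder sees $(A,X,S)$ and the decoder sees $(A,X,Y)$, then every rate above
$\rho$ achieves distortion $d+o(1)$. If $\rho=0$, no description is needed, since
$U$ is then independent of $S$ given $(A,X,Y)$.
\end{itemize}

\subsection{Proof of Achievability}

Fix a schedule satisfying~\eqref{eq:feas}, and put $g_j=I_j(X;Y|A)$.

\medskip\noindent\textbf{Rate allocation.}
Regard phase $j$ as a common pipe of capacity $\lambda_jh_j$ followed by a
private pipe of capacity $\lambda_jg_j$. The message has size $R$ and may use
every pipe. Description $j$ has size $\lambda_j\rho_j$ and may use private pipe
$j$ and all pipes of later phases. Condition~\eqref{eq:feas} reads
\[
\sum_{i\ge j}\lambda_i\rho_i\le\lambda_jg_j+\sum_{i>j}\lambda_i(h_i+g_i),
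\qquad
R+\sum_i\lambda_i\rho_i\le\sum_i\lambda_i(h_i+g_i).
\]
Fill the pipes backwards with descriptions $k,k-1,\dots,1$ and then the message.
These inequalities say that each item fits into the pipes it may use.

\medskip\noindent\textbf{Codebook generation.}
Give phase $j$ length $n\lambda_j$, ignoring rounding, and split it into $b$
equal blocks. For each block, independently draw a superposition codebook for
$P_j$. Its indices $m_0$ and $m_1$ serve as the common and private pipes.

\medskip\noindent\textbf{Encoding.}
After each of the first $b-1$ blocks of phase $j$, compress the first fraction
$1-2\e$ of that block with a Wyner--Ziv code of rate $\rho_j(1-\e)/(1-2\e)$.
Split the result in the proportions of the allocation. The share of private pipe
$j$ is sent in the next block. The other shares, and a message of rate $(1-\e)R$,
are spread evenly over the blocks of their assigned phases. In every block, each
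pipe is loaded to at most $1-\e$ times its capacity. Common pipe $j$ contains
only functions of $(M,S^{T_{j-1}})$, so this is a $k$-phase code.

\medskip\noindent\textbf{Decoding.}
The receiver decodes all blocks and then applies the Wyner--Ziv decoders. The
indices sent in a block are independent of that block's codebook. Hence, on
average over the codebooks, the tuples $(A,X,S,Y)$ in the block are i.i.d., and
both coding theorems apply. The error probability vanishes and the distortion is
at most $\sum_j\lambda_jd_j+\bar d(2\e+1/b)+o(1)$. Fix good codebooks, and let
$\e\to0$ and $b\to\infty$.

\medskip
In particular, take $\lambda_j=1/k$, a minimizer for $F(R)$ in phases $j<k$, and
$P^\circ$ in phase $k$. Then $B_j\ge C/k\ge\lambda_jh_j$ and $B_1\ge R$, so
\begin{equation}\label{eq:equal}
D_\infty(R)\le D_k(R)\le F(R)+\bar d/k.
\end{equation}

\subsection{Proof of the Converse}

Fix a $k$-phase code, and let $J_i$ be the phase that contains time $i$. The
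triple $(J_i,A_i,X_i)$ is a function of $(M,S^{i-1})$. Following~\cite{CKM}, put
$U_i=(i,M,S^{i-1},Y_{i+1}^n)$. Let $K$ be uniform on $\{1,\dots,n\}$ and
independent of everything else. Put $\lambda_j=\Pr\{J_K=j\}$, and let $P_j$ be the
law of $(U_K,A_K,X_K,S_K,Y_K)$ given $J_K=j$. Phases with $\lambda_j=0$ get an
arbitrary point.

Under $P_j$, the state has law $p(s|a)$ given $(A,X)$. Also $U\to(A,X,S)\to Y$
is a Markov chain, since no encoder sees $Y_i$. So $P_j$, with its Bayes
estimator, is an operating point. Given $(M,S^{i-1})$, the outputs $Y^{i-1}$ are
independent of $(S_i^n,Y_i^n)$. Thus $S_i\to(U_i,Y_i)\to Y^{i-1}$, and the
distortion of the code is at least $\sum_j\lambda_jd_j$.

Fix a phase $l$, and put $\tau=T_{l-1}$, $W=(M,\tau,S^\tau)$ and
$\mathbf Y=Y_{\tau+1}^n$. We bound $H(\mathbf Y|W)$ from both sides. Since $\tau$
is a stopping time, conditioning on a value $\mathsf w=(m,t,s^t)$ of $W$ is the
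same as conditioning on $\{M=m,S^t=s^t\}$. The chain rule gives
\begin{align*}
H(\mathbf Y|\mathsf w)
&=H(S_{t+1}^n,\mathbf Y|\mathsf w)-H(S_{t+1}^n|\mathbf Y,\mathsf w)\\
&\ge\sum_{i>t}\bigl[H(S_i,Y_i|A_i,X_i,\mathsf w)-H(S_i|U_i,Y_i,\mathsf w)\bigr].
\end{align*}
The event $\{i>\tau\}$ equals $\{J_i\ge l\}$, and on it $W$ is a function of
$U_i$. Averaging over $\mathsf w$, and recalling that $(A,X)$ is a function of
$U$, we get
\begin{align}
\frac1nH(\mathbf Y|W)
&\ge\sum_{j\ge l}\lambda_j\bigl[H_j(S,Y|A,X)-H_j(S|U,Y)\bigr]\notag\\
&=\sum_{j\ge l}\lambda_j\bigl[H_j(Y|A,X)+\rho_j\bigr].\label{eq:lower}
\end{align}

For the upper bound, let $\mathbf T=(T_1,\dots,T_{k-1})$, whose entropy is at
most $n\eta_n$ with $\eta_n=k\ln(n+1)/n$. The pair $(W,\mathbf T)$ determines
every $J_i$ and \emph{all actions in phase $l$}. Therefore
\[
\prod_{i:J_i=l}P_l(y_i|A_i)\prod_{i:J_i>l}P_{J_i}(y_i)
\]
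is a conditional pmf for $\mathbf Y$ given $(W,\mathbf T)$. Entropy is at most
cross entropy, so
\begin{equation}\label{eq:upper}
\frac1nH(\mathbf Y|W)\le\eta_n+\lambda_lH_l(Y|A)+\sum_{j>l}\lambda_jH_j(Y).
\end{equation}
Together, \eqref{eq:lower} and~\eqref{eq:upper} give
$B_l\ge\lambda_lh_l-\eta_n$.

The same cross entropy argument gives
$\frac1nH(Y^n)\le\eta_n+\sum_j\lambda_jH_j(Y)$. Subtracting~\eqref{eq:lower} with
$l=1$ yields $\frac1nI(M;Y^n)\le B_1+\eta_n$, and Fano's inequality gives
$B_1\ge R-o(1)$. Reduce the alphabet of $U$ and pass to a convergent subsequence
of schedules. The limit satisfies~\eqref{eq:feas}.

The bounds on distortion and on $I(M;Y^n)$ did not use the restriction on the
actions. Applying them to a fully adaptive code, regarded as a single phase,
gives $D_\infty(R)\ge F(R)$. With~\eqref{eq:equal}, this proves
Theorem~\ref{th:main}.

\section{The Number and Timing of Revisions}\label{sec:number}

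Let $\Pc(R)$ be the set of minimizers in the definition of $F(R)$, and put
\[
h(R)=\min_{P\in\Pc(R)}h(P).
\]
If $h(R)\le R$, some minimizer has $r\ge h$. Then $D_1(R)=F(R)$ and no revision
is needed. We consider the other case. Call $F$ \emph{strictly convex at $R$} if
some supporting line touches its graph only at $R$.

\begin{theorem}\label{th:pos}
Suppose $0<R<h(R)$, and put $\theta=1-R/h(R)$. Then
$D_k(R)-F(R)\le\bar d\,\theta^{k-1}$. If $F$ is strictly convex at $R$, then
$D_k(R)>F(R)$ for every $k$, and
\[
\lim_{k\to\infty}\bigl(D_k(R)-F(R)\bigr)^{1/k}=\theta.
\]
\end{theorem}

So at a positive rate where $F$ is strictly convex, either no revision is needed
or no finite number is enough. As $R$ decreases to zero, the geometric law gives
way to a polynomial one. For $\gamma\ge0$ define
\[
\Phi(\gamma)=\sup_{z<\pi^2}\bigl\{2z+2\gamma\sqrt z\cot\sqrt z\bigr\},
\]
where $\sqrt z\cot\sqrt z$ means $\sqrt{-z}\coth\sqrt{-z}$ for $z<0$, and $1$ for
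$z=0$. Since $\sqrt z\cot\sqrt z\le1+\sqrt{|z|}$, the supremum is finite. As a
finite supremum of affine functions, $\Phi$ is continuous on $[0,\infty)$.

\begin{theorem}\label{th:low}
Suppose that all points of $\Pc(0)$ have the same action rate $h_0>0$, and that
\[
F(t)=F(0)+wt+\tfrac12\kappa t^2+o(t^2)\quad(t\to0),\qquad\kappa>0.
\]
If $R_k\ge0$ and $kR_k/h_0\to\gamma<\infty$, then
\[
\lim_{k\to\infty}k^2\bigl(D_k(R_k)-F(R_k)\bigr)
=\kappa h_0^2\bigl(\Phi(\gamma)-\gamma^2/2\bigr).
\]
In particular,
\[
D_k(0)-F(0)\sim\frac{2\pi^2\kappa h_0^2}{k^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:equal}
Suppose $0\le R<h(R)$ and $F$ is strictly convex at $R$. With the equally spaced
times $T_j=\lfloor jn/k\rfloor$, the least achievable distortion is
$F(R)+\Theta(1/k)$.
\end{corollary}

\begin{remark}
The schedules in the proof of Theorem~\ref{th:pos} shrink geometrically,
$\lambda_j\propto\theta^j$ for $j<k$. At rate zero the schedules are quite
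different. Away from the two ends they have
\[
\lambda_j\approx\frac2k\sin^2\frac{\pi j}k,\qquad
r_j\approx-\frac{2\pi h_0}k\cot\frac{\pi j}k .
\]
Revisions are frequent at the start and the end, and rare in the middle. The
first half produces more description than it can send, and the second half
clears the backlog.
\end{remark}

\begin{remark}
The limit in Theorem~\ref{th:low} is positive for every $\gamma$. For
$\gamma>0$, the choice $z=-\gamma^2/4$ gives
$\Phi(\gamma)-\gamma^2/2\ge2\gamma^2/(e^\gamma-1)$. The exponential factor here
corresponds to $(1-R_k/h_0)^k\to e^{-\gamma}$.
\end{remark}

The proofs share one identity. Let $F$ be strictly convex at $R$, and let $w$ be
the slope of a line that touches only there. Then $w>0$, since $F$ is
nondecreasing. Define the loss of an operating point by
\[
\Delta(P)=d-F(R)-w(r-R).
\]
Since $d\ge F(r)$, we have $\Delta\ge0$. The zeros of $\Delta$ are exactly the
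points of $\Pc(R)$, and all of them have $r=R$. Every schedule satisfies
\begin{equation}\label{eq:gap}
\sum_j\lambda_jd_j-F(R)=w(B_1-R)+\sum_j\lambda_j\Delta_j.
\end{equation}

\subsection{Proof of Theorem~\ref{th:pos} and Corollary~\ref{cor:equal}}

For the upper bound, use a point of $\Pc(R)$ with $h=h(R)$ in phases $j<k$, and
use $P^\circ$ in phase $k$. Put $f_j=f_1\theta^{j-1}$,
$\lambda_j=f_j/h(R)$ for $j<k$, and $\lambda_k=f_k/C$. Choose $f_1$ so that the
lengths sum to one. Then $\lambda_jR=f_j-f_{j+1}$ for $j<k$, whence
$B_j\ge f_j\ge\lambda_jh_j$ for all $j$. Also $B_1\ge R$, because every
$r_j\ge R$. Finally $f_1=(1-\lambda_k)R+\lambda_kC\le C$, so
$\lambda_k\le\theta^{k-1}$. The distortion is at most $F(R)+\bar d\lambda_k$.

For the lower bound, let $0<\e<\theta$. There is a constant $L(\e)>0$ such that
every operating point satisfies
\begin{equation}\label{eq:L}
r-(1-\theta+\e)h\le L(\e)\Delta.
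\end{equation}
Indeed, the left side is at most $-\e h(R)$ on $\Pc(R)$. So $\Delta$ has a
positive minimum on the compact set where the left side is nonnegative.

Take a schedule satisfying~\eqref{eq:feas} and any
$\e_1,\dots,\e_k\in(0,\theta)$. Multiply~\eqref{eq:L} for $P_j$ by $\lambda_j$,
and use $\lambda_jr_j=B_j-B_{j+1}$ and $\lambda_jh_j\le B_j$. This gives
\[
(\theta-\e_j)B_j-B_{j+1}\le L(\e_j)\lambda_j\Delta_j.
\]
Multiply by $\prod_{i>j}(\theta-\e_i)$ and sum over $j$. The left side
telescopes, and $B_1\ge R$ gives
\begin{equation}\label{eq:tele}
R\prod_{j=1}^k(\theta-\e_j)\le\sum_{j=1}^kL(\e_j)\theta^{k-j}\lambda_j\Delta_j.
\end{equation}
With all $\e_j=\e$, \eqref{eq:gap} yields
$D_k(R)-F(R)\ge R(\theta-\e)^k/L(\e)$. As $\e$ is arbitrary, the theorem follows.

For the corollary, the upper bound comes from the schedule used
in~\eqref{eq:equal}. With equally spaced times, the converse produces a schedule
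with $\lambda_j=1/k$, and its last constraint is $r_k\ge h_k$. The compact set
$\{P:r\ge h\}$ is disjoint from $\Pc(R)$, so $\Delta\ge c>0$ on it.
By~\eqref{eq:gap} the gap is at least $c/k$.

\subsection{Proof of the Lower Bound in Theorem~\ref{th:low}}

Convexity and $\kappa>0$ make $F$ strictly convex at $0$. We use $\Delta$
and~\eqref{eq:gap} with $R=0$. By compactness, $\Delta\to0$ forces $r\to0$ and
$h\to h_0$. Since $\Delta\ge F(r)-F(0)-wr$ and $r$ is bounded, for each small
$\e>0$ there is a $c>0$ such that every point satisfies
\begin{equation}\label{eq:dich}
\Bigl[\Delta\ge\tfrac12(\kappa-\e)r^2\ \text{ and }\ h\ge h_0-\e\Bigr]
\qquad\text{or}\qquad\Delta\ge c(1+|r|).
\end{equation}

We construct Lagrange multipliers for~\eqref{eq:feas} from a Riccati equation.
The appearance of $\pi$ has the same origin as the passage time through a
bottleneck in~\cite{PM}. Let
\[
\psi_z(x)=\frac{\sin(\sqrt z\,x)}{\sqrt z}
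\]
be the solution of $\psi''=-z\psi$, $\psi(0)=0$, $\psi'(0)=1$, for real $z$. Fix
$z<\pi^2$ and $\delta>0$ with $z(1+\delta)^2<\pi^2$. The function
\[
u(t)=\frac{2\psi_z'(1+\delta-t)}{\psi_z(1+\delta-t)}
\]
is smooth on $[0,1]$, and
\[
u'(t)=2z+\tfrac12u(t)^2=\frac{2}{\psi_z(1+\delta-t)^2}>0.
\]
Put $\omega_j=\kappa h_0u(j/k)/k$ for $0\le j\le k$, and
$\mu_j=\omega_j-\omega_{j-1}>0$. Any schedule satisfying~\eqref{eq:feas} has
\[
\sum_j\mu_j\lambda_jh_j\le\sum_j\mu_jB_j=\sum_j\lambda_jr_j\omega_j-\omega_0B_1 .
\]
Combining this with~\eqref{eq:gap},
\begin{equation}\label{eq:dual}
\sum_j\lambda_jd_j-F(0)\ge(w+\omega_0)B_1
+\sum_j\lambda_j\bigl(\Delta_j-\omega_jr_j+\mu_jh_j\bigr).
\end{equation}

For large $k$ we have $w+\omega_0>0$, so the first term is at least
\[
(w+\omega_0)R_k=wR_k+\frac{\kappa h_0^2}{k^2}\bigl(\gamma u(0)+o(1)\bigr).
\]
If $P_j$ satisfies the first alternative in~\eqref{eq:dich}, minimizing over
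$r_j$ gives
\[
\Delta_j-\omega_jr_j+\mu_jh_j
\ge\mu_j(h_0-\e)-\frac{\omega_j^2}{2(\kappa-\e)}
\ge\frac{\kappa h_0^2}{k^2}\bigl(2z-O(\e)-o(1)\bigr),
\]
uniformly in $j$, because $u'-u^2/2=2z$. Under the second alternative, the left
side is at least $c$ once $\max_j|\omega_j|\le c$, so the same final bound holds
for large $k$. Insert these bounds in~\eqref{eq:dual}, and use
$F(R_k)=F(0)+wR_k+\kappa h_0^2(\gamma^2/2+o(1))/k^2$. Letting $k\to\infty$ and
then $\e\to0$,
\[
\liminf_{k\to\infty}k^2\bigl(D_k(R_k)-F(R_k)\bigr)
\ge\kappa h_0^2\bigl(2z+\gamma u(0)-\gamma^2/2\bigr).
\]
As $\delta\to0$, $u(0)\to2\sqrt z\cot\sqrt z$. It remains to take the supremum
over $z$.

\subsection{Proof of the Upper Bound in Theorem~\ref{th:low}}

Fix $\bar h>h_0$. For small $|t|$, let $P(t)$ be a minimizer for $F(t)$. Since
$w>0$, it has $r=t$. Its loss is $(\kappa/2+o(1))t^2$, so it has $h\le\bar h$
when $|t|$ is small enough.

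Let $m=\lceil k^{1/4}\rceil$. For $z\le\pi^2$ and $1\le j\le k$, put
\[
x_j=\frac{k+m-j}{k+2m},\qquad f_j=\psi_z(x_j)^2,\qquad
\Lambda=\frac1{\bar h}\sum_{j<k}f_j+\frac{f_k}C .
\]
Define a schedule by
\begin{equation}\label{eq:sched}
\lambda_j=\frac{f_j}{\bar h\Lambda},\quad
r_j=\bar h\Bigl(1-\frac{f_{j+1}}{f_j}\Bigr),\quad P_j=P(r_j)\quad(j<k);
\qquad
\lambda_k=\frac{f_k}{C\Lambda},\quad P_k=P^\circ .
\end{equation}
All estimates below are uniform for $z$ in a fixed interval $[z_0,\pi^2]$. On
$[0,1]$ we have $\psi_z(x)\ge\sin(\pi x)/\pi$, and $\psi_z'$ is bounded. Hence
$f_{j+1}/f_j=1+O(1/m)$ and $\max_{j<k}|r_j|\to0$. So the schedule is well defined
for large $k$, and $B_j=f_j/\Lambda\ge\lambda_jh_j$ for all $j$.

Integrals below are over $[0,1]$. Put $\Gamma(z)=\psi_z(1)^2/\int\psi_z^2$.
Riemann sums give $\Lambda=(k/\bar h)(\int\psi_z^2+o(1))$, and therefore
\begin{equation}\label{eq:ends}
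\lambda_k=O(m^2/k^3)=o(k^{-2}),\qquad kB_1=\bar h\,\Gamma(z)+o(1).
\end{equation}
Also $(f_j-f_{j+1})^2/f_j=(4+o(1))(\psi_z(x_j)-\psi_z(x_{j+1}))^2$, so
\begin{equation}\label{eq:energy}
\sum_{j<k}\lambda_jr_j^2
=\frac{\bar h}\Lambda\sum_{j<k}\frac{(f_j-f_{j+1})^2}{f_j}
=\frac{4\bar h^2}{k^2}
\left(\frac{\int(\psi_z')^2}{\int\psi_z^2}+o(1)\right).
\end{equation}

We now choose $z$ to match the rate. Since $\Gamma(z)\to\infty$ as
$z\to-\infty$, we can fix $z_0$ with $\bar h\Gamma(z_0)>\gamma h_0$. Then
$B_1>R_k$ at $z=z_0$ for large $k$, while $B_1=O(m^2/k^3)$ at $z=\pi^2$. If the
latter value is at least $R_k$, take $z_k=\pi^2$. Otherwise, by continuity, take
$z_k\in[z_0,\pi^2]$ with $B_1=R_k$. In both cases~\eqref{eq:feas} holds,
$B_1-R_k=o(k^{-2})$, and $\Gamma(z_k)\to\gamma h_0/\bar h$.

Integration by parts gives
$\int(\psi_z')^2=\psi_z(1)\psi_z'(1)+z\int\psi_z^2$. For $z<\pi^2$ this implies
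\[
\frac{2\int(\psi_z')^2}{\int\psi_z^2}
=2z+2\Gamma(z)\sqrt z\cot\sqrt z\le\Phi(\Gamma(z)).
\]
At $z=\pi^2$ the left side is $2\pi^2=\Phi(0)=\Phi(\Gamma(z))$. Now
\eqref{eq:gap}, \eqref{eq:ends}, \eqref{eq:energy} and the continuity of $\Phi$
give
\[
D_k(R_k)\le F(0)+wR_k
+\frac{\kappa\bar h^2}{k^2}\bigl(\Phi(\gamma h_0/\bar h)+o(1)\bigr).
\]
Subtract $F(R_k)$, let $k\to\infty$, and then let $\bar h\downarrow h_0$. This
completes the proof.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Block Markov Coding with $k$ Blocks}

Let $X$ be constant and $p(s|a)=p(s)$, and regard $A$ as the channel input. This
is the strictly causal problem of~\cite{CKM}, except that the encoder takes in
new states only $k-1$ times. Theorem~\ref{th:main} is then a converse for every
scheme with $k$ blocks, and it is met by block Markov coding with unequal blocks.
Under the hypotheses of Section~\ref{sec:number}, the order $1/k$ loss of the
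usual scheme is caused by its equal block lengths.

\subsection{Binary Actions Observed Through Erasures}

Let $X$ be constant and $S=A\oplus\tilde S$, where $\tilde S$ is
Bernoulli$(q)$ with $q<1/2$. Let $Y$ be $S$ erased independently with
probability $\nu\in(0,1)$. Use Hamming distortion, write $H_b$ for binary
entropy, and assume $H_b(q)>(1-\nu)\ln2$.

Here $C=(1-\nu)(\ln2-H_b(q))$ and $\rho=\nu I(U;S|A)$. An error probability
$\delta\le q$ on the erased symbols requires $I(U;S|A)\ge H_b(q)-H_b(\delta)$, by
Fano's inequality, and the usual binary test channel attains this. So, for
$t\le C$ in a neighborhood of $[0,C]$,
\[
F(t)=\nu\delta(t),\qquad
\nu H_b(\delta(t))=t+H_b(q)-(1-\nu)\ln2,\qquad 0<\delta(t)\le q,
\]
and every minimizer has $I(A;Y)=C$. This function has a positive second
derivative, so both theorems apply. For $0<R<C$ the gap is
$(1-R/C)^{k+o(k)}$. With $\delta=\delta(0)$,
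\[
D_k(0)-F(0)\sim
\frac{2\pi^2C^2}{\nu\,\delta(1-\delta)\ln^3\frac{1-\delta}\delta}\cdot\frac1{k^2}.
\]

\subsection{Gaussian Channel}\label{sec:gauss}

We return to the Gaussian example of~\cite{CM}. Let $Y=X+S+Z$ and $S=A+\tilde S$,
with independent noises $\tilde S\sim\mathrm N(0,Q)$ and $Z\sim\mathrm N(0,N)$.
The distortion is squared error, and the expected average powers of $A$ and $X$
are at most $P_A$ and $P_X$. All four parameters are positive. Put
\[
\sigma^2=Q+N,\quad \Sigma=\sqrt{P_A}+\sqrt{P_X},\quad V^*=\sigma^2+\Sigma^2,\quad
C=\tfrac12\ln\frac{V^*}{\sigma^2},\quad F(R)=\frac{QN}{V^*}e^{2R}.
\]

\begin{proposition}
For this channel, $D_\infty(R)=F(R)$ on $[0,C]$. As $k\to\infty$,
\[
D_k(R)-F(R)=\Theta\bigl((1-R/C)^k\bigr)\quad(0<R<C),
\qquad
D_k(0)-F(0)\sim\frac{4\pi^2C^2F(0)}{k^2}.
\]
\end{proposition}

The constant at rate zero corresponds to $\kappa=2F(0)$, which is half of
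$F''(0)$. The saving comes from moving power between phases.

\begin{IEEEproof}
\emph{The $k$-phase formula.} A Gaussian point has $A=\alpha G_1$ and
$X=\beta G_1+\sqrt q\,G_2$, with independent standard normal $G_1,G_2$. The
variable $U$ is $\tilde S$ plus independent Gaussian noise, chosen to give
distortion $d\in(0,D_{\max}]$, where $D_{\max}=QN/\sigma^2$. Using $G_1$ as the
common layer, its rates are
\[
r=\tfrac12\ln\frac{Vd}{QN},\qquad h=\tfrac12\ln\frac V{\sigma^2+q},
\qquad\text{where }V=\sigma^2+q+(\alpha+\beta)^2 .
\]
We claim that the formula for $D_k$ in Theorem~\ref{th:main} holds for these
points, with the added constraints $\sum_j\lambda_j\alpha_j^2\le P_A$ and
$\sum_j\lambda_j(\beta_j^2+q_j)\le P_X$.

Achievability uses the same scheme with Gaussian codebooks and Gaussian
Wyner--Ziv codes~\cite{Wyner}. As usual, draw codewords at slightly reduced power
and replace those that exceed their power by zero. Clip the estimates at a large
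level, so that error events contribute vanishing distortion.

For the converse, define $P_j$ as before. Put $\alpha_j^2=\E_jA^2$,
$\beta_j=\E_j[AX]/\alpha_j$ (zero if $\alpha_j=0$), and
$q_j=\E_jX^2-\beta_j^2$. Let $d_j\le D_{\max}$ be the minimum mean squared error
of $S$ given $(U,Y)$. Then $\E_jY^2=V_j$, and the best linear predictor of $Y$
from $A$ has error $\sigma^2+q_j$. Read $H$ as differential entropy
in~\eqref{eq:lower} and~\eqref{eq:upper}, and use Gaussian densities in the cross
entropy bounds. The bracket in~\eqref{eq:lower} is at least
$\frac12\ln(2\pi eQN/d_j)$. The entropies in~\eqref{eq:upper} are replaced by
$\frac12\ln(2\pi e(\sigma^2+q_l))$ and $\frac12\ln(2\pi eV_j)$. This
gives~\eqref{eq:feas} up to $o(1)$.

Pass to a subsequence on which the $\lambda_j$ converge. A phase with
$\lambda_j\to0$ has $\limsup\lambda_jr_j\le0$, since $\lambda_jV_j$ is bounded,
and can be dropped. The other phases have bounded powers, and their $d_j$ are
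bounded away from zero because $B_1\ge-o(1)$. A limiting schedule therefore
exists, which proves the claim.

\emph{Lower bounds.} Put $\xi=\sqrt{P_A/P_X}$. By the Cauchy--Schwarz inequality,
\[
V+\xi q\le\sigma^2
+\Sigma\Bigl(\frac{\alpha^2}{\sqrt{P_A}}+\frac{\beta^2+q}{\sqrt{P_X}}\Bigr),
\]
so $\sum_j\lambda_j(V_j+\xi q_j)\le V^*$. Fix $R$, and put $v=V/V^*$, $t=r-R$ and
$w=2F(R)$. Then $d=F(R)e^{2t}/v$. Redefine the loss as
\begin{align*}
\Delta&=d-F(R)-wt+F(R)\Bigl(v-1+\frac{\xi q}{V^*}\Bigr)\\
&=F(R)\Bigl[2(e^t-1-t)+\frac{(e^t-v)^2}v+\frac{\xi q}{V^*}\Bigr]\ge0 .
\end{align*}
Now~\eqref{eq:gap} holds with ``$\ge$'' in place of ``$=$'', which is all that
the lower bounds used. With the single-phase rate bound, it also gives
$D_\infty\ge F$.

When $\Delta$ is small, $|t|+|v-1|+q=O(\sqrt\Delta)$, and hence
$h=C+O(\sqrt\Delta)$. Moreover $\Delta\ge(F(R)-o(1))t^2$. When $\Delta$ is
bounded away from zero, $\Delta\ge c(1+|r|)$ for some $c>0$. For $R=0$ these
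facts give~\eqref{eq:dich} with $\kappa=2F(0)$ and $h_0=C$. The lower bound
$4\pi^2C^2F(0)$ on the limit follows from~\eqref{eq:dual} as before.

For $0<R<C$, put $\theta=1-R/C$. When $\Delta$ is small, $h\ge C/2$ and
\[
r-(1-\theta)h=O(\sqrt\Delta)\le\e h+O(\Delta/\e).
\]
Otherwise $r\le\Delta/c$. So~\eqref{eq:L} holds with $L(\e)=L_0/\e$ for a
constant $L_0$. Taking $\e_j=\theta^{k-j+1}/2$ in~\eqref{eq:tele} gives
\[
R\,\theta^k\prod_{i\ge0}\bigl(1-\theta^i/2\bigr)
\le\frac{2L_0}\theta\sum_j\lambda_j\Delta_j .
\]
The infinite product is positive, so the gap is at least a constant times
$\theta^k$.

\emph{Upper bounds.} Take $\alpha=\sqrt{P_A}$, $\beta=\sqrt{P_X}$ and $q=0$, so
that $h=C$. The choice $d=F(R)$ gives $r=R$, and $d=D_{\max}$ gives the point
$P^\circ$. The equal-length schedule gives $D_\infty\le F$. For $0<R<C$, the
geometric schedule of Theorem~\ref{th:pos} has gap at most
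$D_{\max}\theta^{k-1}$.

For $R=0$, use the lengths and net rates in~\eqref{eq:sched} with $z=\pi^2$ and
$\bar h>C$. In each phase $j<k$, keep $q=0$ and scale both powers by a common
factor so that
\[
v_j=\frac{e^{r_j}}\zeta,\qquad
\zeta=\frac1{1-\lambda_k}\sum_{j<k}\lambda_je^{r_j}.
\]
The power constraints hold because $\sum_j\lambda_jv_j=1$. Since $v_j\to1$
uniformly, for large $k$ we have $h_j\le\bar h$ and
$d_j=F(0)\zeta e^{r_j}\le D_{\max}$. The distortion is
$(1-\lambda_k)F(0)\zeta^2+\lambda_kD_{\max}$. Now
$\sum_{j<k}\lambda_jr_j=B_1-\lambda_kC=o(k^{-2})$, and~\eqref{eq:energy} gives
$\zeta=1+(2\pi^2\bar h^2+o(1))/k^2$. The gap is therefore at most
$(4\pi^2\bar h^2F(0)+o(1))/k^2$. Let $\bar h\downarrow C$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We have determined the tradeoff between rate and state distortion for every
number of revisions of the action plan, and shown that choosing the revision
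times adaptively does not help. The message plays a useful role: it occupies the
early actions, which cannot yet carry any description of the states, and this
makes the gap to full adaptation geometric. Without a message, the transmitter
must build up a backlog of descriptions and then clear it. Under the hypotheses
of Theorem~\ref{th:low}, the best way to do so costs
$(2\pi^2+o(1))\kappa h_0^2/k^2$. We have not determined the exact rate of
convergence when $R$ lies on a linear piece of $F$, or at rate zero when those
hypotheses fail. Theorem~\ref{th:main} still gives $D_k$ in these cases.

\end{document}
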